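# A Short Proof of the Gradient Formula for Generative Models with Optimal Transport Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Houdard, Leclaire, Papadakis and Rabin proved that an optimal transport loss can be differentiated with respect to the parameters of a generator by holding a Kantorovich potential fixed. They treat the semi-discrete and entropic cases separately, through an envelope theorem and the stability of potentials. We derive both cases from one identity, obtained by expanding the (soft) minimum to first order. The proof uses a single potential at a single parameter, and needs only the semi-dual formula, Jensen's inequality and dominated convergence. It also removes the assumption that the potential is unique. The entropic theorem further asserts that the gradient is continuous. We show that this clause is false under the literal hypothesis on the generator, and we prove it under the local domination on which the original argument relies.

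## 1 Introduction

A generative model is the law $\mu_\theta$ of a random variable $g_\theta(Z)$. One way to fit it to a data distribution $\nu$ is to minimize

$$h_\lambda(\theta)=W_\lambda(\mu_\theta,\nu), \tag{1}$$

where $W_\lambda$ is the optimal transport (OT) cost with entropic parameter $\lambda\ge0$. Gradient methods for this problem need an expression for $\nabla h_\lambda$.

### 1.1 Wasserstein losses and their gradients

The loss (1) is a maximum over a dual variable $\psi$. In practice one computes a maximizer at the current parameter $\theta_0$ and differentiates as if it did not depend on $\theta$. This leads to

$$\nabla h_\lambda(\theta_0)=\nabla_\theta\,\mathbb E\big[\psi^{c,\lambda}(g_\theta(Z))\big]_{|\theta=\theta_0}=\mathbb E\big[D_\theta g(\theta_0,Z)^T\,\nabla\psi^{c,\lambda}(g_{\theta_0}(Z))\big], \tag{Grad-OT}$$

where $\psi^{c,\lambda}$ is the $c$-transform of $\psi$. The main result of Houdard et al. (2023) justifies this formula when $\lambda>0$, and when $\lambda=0$ and $\nu$ has finite support. The difficulty is to show that $h_\lambda$ is differentiable at all.

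### 1.2 Related works

**Dual proofs.** Arjovsky et al. (2017) obtained the formula for the 1-Wasserstein cost, assuming that both sides exist. Houdard et al. (2021; 2023) prove existence in three stages. They show that the potential depends continuously on $\theta$, using its uniqueness and the Arzelà–Ascoli theorem as in Feydy et al. (2019). They then show that the partial gradient of the dual objective is jointly continuous in $(\psi,\theta)$. Finally, they apply the envelope theorem of Oyama & Takenawa (2018). For smoother costs and $\lambda>0$, Carlier et al. (2022) obtain stronger regularity from quantitative stability of the potentials.

**Primal proofs.** For $\lambda=0$, one can follow the optimal plans instead. Alfonsi & Jourdain (2020) characterize differentiability for the quadratic cost. Le (2026, Lemma 2.1) computes the Clarke subdifferential of (1) without any uniqueness assumption, under joint continuity in the parameter and latent variable and a moment condition. The shortest argument of this kind that we know is that of Peyré et al. (2026, Proposition 2.7), for Hölder perturbations of a cost with a unique optimal plan. It uses weak compactness to prove that the perturbed plans converge. To reach (Grad-OT) along this route, one must still handle generators that are only measurable in $Z$, identify the limit plan in terms of $\psi$, and treat the entropy.

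**Ideas used here.** Our ingredients are classical. Trapping a value function between two differentiable functions goes back to Benveniste & Scheinkman (1979), and is the differentiable sandwich lemma of Clausen & Strub (2020). Our lower bound is the one in Proposition 1 of Houdard et al. (2023). Our upper bound is a semi-dual version of the frozen-plan bound that gives superdifferentiability of Wasserstein distances (Ambrosio et al., 2008). Recovering the marginal constraint by perturbing a potential appears in Gangbo (1994), Aurenhammer et al. (1998) and Genevay et al. (2016). Section 4.1 adapts the usual proof that differentiable semiconcave functions are $\mathscr C^1$ (Cannarsa & Sinestrari, 2004). Our contribution is to obtain the marginal constraint and both bounds from one identity, so that optimizers at nearby parameters never enter the proof of the formula.

### 1.3 Contributions and outline

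- We prove (Grad-OT) in one argument covering Theorems 3, 4 and 5 of Houdard et al. (2023), under weaker hypotheses (Theorem 2). One elementary lemma replaces their eight lemmas and the envelope theorem. No compactness, stability or uniqueness of potentials or plans is used beyond the semi-dual formula itself.
- We show that the $\mathscr C^1$ clause of their Theorem 5 needs a correction (Proposition 1). We prove the corrected clause and extend it to the semi-discrete case (Theorem 3).
- We deduce the corresponding result for the Sinkhorn divergence (Corollary 1).

Section 2 sets up the problem. Section 3 contains the whole proof of the gradient formula. Section 4 treats continuity and the Sinkhorn divergence.

## 2 The Learning Problem

Let $\mathcal X,\mathcal Y\subset\mathbb R^d$ be compact, $c:\mathcal X\times\mathcal Y\to\mathbb R$ continuous, $\nu$ a probability measure on $\mathcal Y$, and $\Theta\subset\mathbb R^q$ open. We write $\langle p,u\rangle=\int u\,dp$.

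**Convention for limits.** Limits under an integral are taken along arbitrary sequences, so null sets may depend on $\theta$. We differentiate under an integral at $\theta_0$ when the integrand is almost everywhere differentiable at $\theta_0$ and its increments from $\theta_0$ are bounded by $k\|\theta-\theta_0\|$ with $k$ integrable. This is dominated convergence applied to the first-order remainder.

### 2.1 Optimal Transport and the Semi-dual Problem

For a probability measure $\mu$ on $\mathcal X$, set

$$W_\lambda(\mu,\nu)=\inf_{\pi}\int c\,d\pi+\lambda\,\mathrm{KL}(\pi|\mu\otimes\nu), \tag{2}$$

where $\pi$ ranges over the couplings of $\mu$ and $\nu$, and the entropy is omitted if $\lambda=0$. The soft minimum of a bounded Borel function $u$ on $\mathcal Y$ is

$$S(u)=\inf_{\mathcal Y}u\quad(\lambda=0),\qquad S(u)=-\lambda\log\langle\nu,e^{-u/\lambda}\rangle\quad(\lambda>0). \tag{3}$$

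The map $S$ is nondecreasing and commutes with adding constants, so it is 1-Lipschitz for $\|\cdot\|_\infty$. The $c$-transform of $\psi$ is $\psi^{c,\lambda}(x)=S(c(x,\cdot)-\psi)$.

The following standard theorem, which defines the potentials appearing in (Grad-OT), is the only result on OT that we use.

**Theorem 1** (Semi-dual formula; Santambrogio, 2015; Genevay, 2019; Feydy et al., 2019)**.** *For every $\lambda\ge0$,*

$$W_\lambda(\mu,\nu)=\max_{\psi\in\mathscr C(\mathcal Y)}\ \langle\mu,\psi^{c,\lambda}\rangle+\langle\nu,\psi\rangle. \tag{4}$$

The maximizers are called Kantorovich potentials. When $\mathcal Y$ is finite, the *Laguerre interface* $A_\psi$ is the set of $x\in\mathcal X$ for which $c(x,\cdot)-\psi$ has more than one minimizer.

### 2.2 Hypotheses on the Cost and the Generator

Let $Z$ have law $\zeta$ on a measurable space $\mathcal Z$, and let $g:\Theta\times\mathcal Z\to\mathcal X$ be measurable in its second variable. Put $X_\theta=g_\theta(Z)=g(\theta,Z)$, with law $\mu_\theta$. By (4),

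$$h_\lambda(\theta)=\max_{\psi\in\mathscr C(\mathcal Y)}H_\lambda(\psi,\theta),\qquad H_\lambda(\psi,\theta)=\mathbb E[\psi^{c,\lambda}(X_\theta)]+\langle\nu,\psi\rangle. \tag{5}$$

**Definition 1** (Hypothesis (C))**.** *There are $L>0$ and an open set $O\subset\mathbb R^d$, with $\mu_\theta(O)=1$ for all $\theta$, such that each $c(\cdot,y)$ extends from $\mathcal X\cap O$ to an $L$-Lipschitz $\mathscr C^1$ function on $O$.*

We fix these extensions and use them to define $\psi^{c,\lambda}$ on $O$. They are understood to be Borel in $y$, as is implicit in Houdard et al. (2023), where they are integrated against $\nu$.

**Definition 2** (Hypothesis $(G_{\theta_0})$; Houdard et al., 2023)**.** *There are a neighborhood $V$ of $\theta_0$ and $K\in L^1(\zeta)$ such that $\theta\mapsto X_\theta$ is almost surely $\mathscr C^1$ on $V$ and, for each $\theta\in V$,*

$$\|X_\theta-X_{\theta_0}\|\le K(Z)\|\theta-\theta_0\|\quad\text{a.s.} \tag{6}$$

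*Hypothesis $(G_\Theta)$ means that $(G_{\theta_0})$ holds at every $\theta_0\in\Theta$.*

### 2.3 Previous results

Houdard et al. (2023) assume $(G_\Theta)$ and prove (Grad-OT) at every parameter in three situations. Here and below, we follow the statements and numbering of the submitted version of their paper.

- **Their Theorem 3.** Here $\lambda=0$, $\mathcal Y$ is finite, and (C) holds with $O\supset\mathcal X$ (the cost is then called $x$-regular). The potentials are unique up to constants, and $\mu_\theta(A_\psi)=0$ for all $\theta$ and $\psi$.
- **Their Theorem 4.** The assumptions are the same, except that $O=U\setminus B$, where $U\supset\mathcal X$ is open and $B\subset\mathcal X$ is closed and negligible for every $\mu_\theta$.
- **Their Theorem 5.** Here $\lambda>0$, the cost is $x$-regular, and $\nu$ is arbitrary. This theorem also states that $h_\lambda$ is $\mathscr C^1$.

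### 2.4 A counter-example to continuity of the gradient

Inequality (6) only controls increments with one endpoint at $\theta_0$. This suffices for differentiability, but not for the $\mathscr C^1$ clause.

**Proposition 1.** *There are an $x$-regular cost, a target $\nu$ and a generator satisfying $(G_\Theta)$ such that $h_\lambda$ is not $\mathscr C^1$ for any $\lambda\ge0$.*

*Proof.* Take $\Theta=\mathbb R$, $\mathcal X=[-1,1]$, $\mathcal Y=\{-2\}$ and $c(x,y)=|x-y|=x+2$. There is only one coupling, so $h_\lambda(\theta)=2+\mathbb E[X_\theta]$. Let $b$ be a $\mathscr C^1$ function supported in $[-1,1]$, with $|b|\le1$ and $b'(0)=1$. For $n\ge1$, set

$$\mathbb P(Z=n)=2^{-n},\qquad g(\theta,n)=4^{-n}\,b\big(8^n(\theta-4^{-n})\big).$$

The functions $g(\cdot,n)$ are supported in the disjoint intervals $[\frac12 4^{-n},\frac32 4^{-n}]$. Hence $|g(\theta,n)|\le2|\theta|$, which gives $(G_0)$. Near any $\theta_0\ne0$, only finitely many of them are nonzero, which gives $(G_{\theta_0})$. Finally, $h_\lambda'(4^{-n})=1$ for all $n$, whereas $|h_\lambda(\theta)-2|\le(2|\theta|)^{3/2}$ gives $h_\lambda'(0)=0$. □

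The original proof passes, after its equation (63), from (6) to an integrable bound on derivatives throughout $V$. The following hypothesis supplies that bound.

**Definition 3** (Hypothesis $(G^+)$)**.** *Hypothesis $(G_\Theta)$ holds, and every $\theta_0$ has a neighborhood $V$ and a function $K\in L^1(\zeta)$ such that, for each $\theta\in V$, $\|D_\theta g(\theta,Z)\|\le K(Z)$ a.s.*

Both sufficient conditions for $(G_\Theta)$ given by Houdard et al. (2023, Remarks 2 and 3) imply $(G^+)$. In particular, it holds for networks with $\mathscr C^1$ activations and bounded input. We use it only for continuity of the gradient.

## 3 Gradient formula in the semi-discrete and regularized settings

### 3.1 First-order expansion of the c-transforms

**Lemma 1.** *Let $u$ be a bounded Borel function on $\mathcal Y$. If $\lambda>0$, let $p$ be the probability measure $e^{(S(u)-u)/\lambda}\nu$. If $\lambda=0$, assume that $\mathcal Y$ is finite and that $u$ has a unique minimizer $y_*$, and let $p=\delta_{y_*}$. Then the remainder $R(v)=S(u)+\langle p,v\rangle-S(u+v)$, defined for bounded Borel $v$, satisfies*

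$$0\le R(v)\le2\|v\|_\infty,\qquad R(v)=o(\|v\|_\infty)\ \text{ as }\|v\|_\infty\to0. \tag{7}$$

*Proof.* The upper bound holds because $S$ is 1-Lipschitz. If $\lambda=0$, then $R(v)=(u+v)(y_*)-\min(u+v)$, which is nonnegative and vanishes for small $v$. If $\lambda>0$, then $R(v)=\langle p,v\rangle+\lambda\log\langle p,e^{-v/\lambda}\rangle$. This is nonnegative by Jensen's inequality, and it is $O(\|v\|_\infty^2)$ by Taylor's formula, with a constant depending only on $\lambda$. □

Fix $\psi\in\mathscr C(\mathcal Y)$ and $x\in\mathcal X$, with $\mathcal Y$ finite and $x\notin A_\psi$ if $\lambda=0$. Write $p_x$ and $R_x$ for the measure and remainder attached to $u=c(x,\cdot)-\psi$. Their explicit expressions are measurable in $x$. For $\chi\in\mathscr C(\mathcal Y)$ and $v=c(x',\cdot)-c(x,\cdot)$, the definition of $R_x$ reads

$$(\psi+\chi)^{c,\lambda}(x')=\psi^{c,\lambda}(x)+\langle p_x,v-\chi\rangle-R_x(v-\chi). \tag{8}$$

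Under (C), we have $\|v\|_\infty\le L\|x'-x\|$ for $x,x'\in O$. Taking $\chi=0$, using (7) and differentiating $\langle p_x,v\rangle$ under the integral, we see that $\psi^{c,\lambda}$ is differentiable at such a point $x$, with

$$\nabla\psi^{c,\lambda}(x)=\langle p_x,\nabla_xc(x,\cdot)\rangle. \tag{9}$$

### 3.2 Gradient of the loss

**Theorem 2.** *Assume (C) and $(G_{\theta_0})$, and let $\psi$ be a Kantorovich potential for $W_\lambda(\mu_{\theta_0},\nu)$. If $\lambda=0$, assume also that $\mathcal Y$ is finite and $\mu_{\theta_0}(A_\psi)=0$.*

*Then $h_\lambda$ and $H_\lambda(\psi,\cdot)$ are differentiable at $\theta_0$, and (Grad-OT) holds with $\nabla\psi^{c,\lambda}$ given by (9).*

*Proof.* Put

$$X=X_{\theta_0},\qquad v_\theta=c(X_\theta,\cdot)-c(X,\cdot),\qquad \ell(\theta)=\mathbb E\langle p_X,v_\theta\rangle.$$

Take $x=X$ and $x'=X_\theta$ in (8) and integrate. Since $H_\lambda(\psi,\theta_0)=h_\lambda(\theta_0)$, we obtain, for all $\theta$ and $\chi$,

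$$H_\lambda(\psi+\chi,\theta)-h_\lambda(\theta_0)=\ell(\theta)+\Big[\langle\nu,\chi\rangle-\mathbb E\langle p_X,\chi\rangle\Big]-\mathbb E\,R_X(v_\theta-\chi). \tag{10}$$

*The bracket vanishes.* Take $\theta=\theta_0$ and replace $\chi$ by $t\chi$. The left side is nonpositive by (5), and $v_{\theta_0}=0$. By (7) and dominated convergence, $\mathbb E\,R_X(-t\chi)=o(t)$. Letting $t\to0$ from both sides shows that the bracket is zero for every $\chi$, that is,

$$\mathbb E[p_X]=\nu. \tag{11}$$

*The loss lies between two bounds.* Since $R_X\ge0$, the right side of (10) is now at most $\ell(\theta)$ for every $\chi$. Choosing $\chi=0$ on the one hand, and maximizing over $\chi$ on the other, gives

$$\ell(\theta)-\mathbb E\,R_X(v_\theta)\;=\;H_\lambda(\psi,\theta)-h_\lambda(\theta_0)\;\le\;h_\lambda(\theta)-h_\lambda(\theta_0)\;\le\;\ell(\theta). \tag{12}$$

*The bounds agree to first order.* By (C) and (6), $\|v_\theta\|_\infty\le LK(Z)\|\theta-\theta_0\|$ a.s. for each $\theta\in V$. By (7), the ratio $R_X(v_\theta)/\|\theta-\theta_0\|$ is therefore at most $2LK(Z)$ and tends to zero a.s. Hence $\mathbb E\,R_X(v_\theta)=o(\|\theta-\theta_0\|)$. The same bound on $v_\theta$ allows us to differentiate $\ell$ under the integral:

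$$\nabla\ell(\theta_0)=\mathbb E\big[D_\theta g(\theta_0,Z)^T\langle p_X,\nabla_xc(X,\cdot)\rangle\big].$$

By (12), both $h_\lambda$ and $H_\lambda(\psi,\cdot)$ are differentiable at $\theta_0$ with this gradient. By (9), this is (Grad-OT). □

**Remark 1.** Theorem 2 contains the gradient formula in all three situations of Section 2.3. The interface condition is needed for only one potential at one parameter. It cannot be dropped, by Proposition 2 of Houdard et al. (2023).

**Remark 2.** Uniqueness of potentials can fail in simple models with separated modes. Let $Z$ be uniform on $[-2,-1]\cup[1,2]$, let $X_\theta=Z+\theta$ with $|\theta|<\frac12$, and let $\nu$ be uniform on $\mathcal Y=\{-1,1\}$. Take $c(x,y)=(x-y)^2$ and $\lambda=0$. Every $\psi$ with $|\psi(1)-\psi(-1)|<2$ has its interface in the gap between the modes. It thus satisfies (11), and is optimal by (10). Theorem 2 applies to each of these potentials.

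## 4 Continuity of the gradient and Sinkhorn divergence

### 4.1 Continuity of the gradient

Continuity follows from the upper bound in (12), again without any convergence of potentials.

**Theorem 3.** *Assume (C) and $(G^+)$. If $\lambda=0$, assume also that $\mathcal Y$ is finite and that each $\theta$ admits a Kantorovich potential $\psi$ with $\mu_\theta(A_\psi)=0$. Then $h_\lambda$ is $\mathscr C^1$ on $\Theta$.*

*Proof.* Apply Theorem 2 at each $\tau\in\Theta$, and write $p^\tau$ and $\ell_\tau$ for the corresponding $p_X$ and $\ell$.

There is a constant $M$, independent of $\tau$, such that $p^\tau\le M\nu$ a.s. If $\lambda=0$, then (11) shows that $p^\tau$ is a.s. a Dirac mass at an atom of $\nu$, and we take for $1/M$ the smallest mass of an atom. If $\lambda>0$, the formula for $p_x$ gives $p_x\le Mp_{x'}$ for all $x,x'\in\mathcal X$, with $M=\exp(4\max_{\mathcal X\times\mathcal Y}|c|/\lambda)$. We then integrate in $x'$ and use (11).

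Let $\Gamma_\theta(z,y)=D_\theta g(\theta,z)^T\nabla_xc(g_\theta(z),y)$. By $(G^+)$ and dominated convergence, $\theta\mapsto\Gamma_\theta$ is continuous in $L^1(\zeta\otimes\nu)$. Differentiating under the integral gives $\nabla\ell_\tau(\theta)=\mathbb E\langle p^\tau,\Gamma_\theta(Z,\cdot)\rangle$, and we know that $\nabla\ell_\tau(\tau)=\nabla h_\lambda(\tau)$. Given $\theta_0$ and $\varepsilon>0$, there is thus an open ball $V$ around $\theta_0$ such that

$$\|\nabla\ell_\tau(\theta)-\nabla h_\lambda(\tau)\|\le M\|\Gamma_\theta-\Gamma_\tau\|_{L^1(\zeta\otimes\nu)}\le\varepsilon\qquad(\theta,\tau\in V).$$

Let $e$ be a unit vector and $t>0$, with $\tau,\tau+te\in V$. By (12) and the mean value theorem,

$$\frac{h_\lambda(\tau+te)-h_\lambda(\tau)}{t}\le\frac{\ell_\tau(\tau+te)}{t}\le\partial_eh_\lambda(\tau)+\varepsilon. \tag{13}$$

Let $\tau\to\theta_0$, using the continuity of $h_\lambda$, then $t\to0$, then $\varepsilon\to0$. We get $\partial_eh_\lambda(\theta_0)\le\liminf_{\tau\to\theta_0}\partial_eh_\lambda(\tau)$. The same inequality for $-e$ shows that $\partial_eh_\lambda$ is continuous at $\theta_0$. □

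### 4.2 Application to the Sinkhorn divergence

We finally recover Theorem 6 of Houdard et al. (2023), again using $(G^+)$ only for its $\mathscr C^1$ clause. Let $\lambda>0$ and $\mathcal X=\mathcal Y$, and let $c$ be symmetric and $\mathscr C^1$ near $\mathcal X\times\mathcal X$. Set

$$s_\lambda(\theta)=W_\lambda(\mu_\theta,\nu)-\tfrac12W_\lambda(\mu_\theta,\mu_\theta)-\tfrac12W_\lambda(\nu,\nu).$$

**Corollary 1.** *Under $(G_\Theta)$, the function $s_\lambda$ is differentiable and*

$$\nabla s_\lambda(\theta)=\mathbb E\big[D_\theta g(\theta,Z)^T\big(\nabla\psi^{c,\lambda}-\nabla\eta^{c,\lambda}\big)(X_\theta)\big].$$

*Here $\psi$ and $\eta$ are Kantorovich potentials for $W_\lambda(\mu_\theta,\nu)$ and $W_\lambda(\mu_\theta,\mu_\theta)$, and each transform is taken with respect to its own target measure. Under $(G^+)$, $s_\lambda$ is $\mathscr C^1$.*

*Proof.* After a cutoff, we may assume that $c$ is $\mathscr C^1$ with compact support in $\mathbb R^{2d}$. Then (C) holds and $\nabla_xc$ is uniformly continuous. The function $w(\theta,\sigma)=W_\lambda(\mu_\theta,\mu_\sigma)$ is symmetric. It is jointly continuous, because (4) gives $|w(\theta,\sigma)-w(\theta',\sigma)|\le L\,\mathbb E\|X_\theta-X_{\theta'}\|$.

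Apply (12) with target $\mu_\sigma$, and write $\nabla_1$ for the gradient in the first variable. The error in the expansion

$$w(\theta,\sigma)-w(\theta_0,\sigma)=\nabla_1w(\theta_0,\sigma)\cdot(\theta-\theta_0)+o(\|\theta-\theta_0\|) \tag{14}$$

is at most

$$C_\lambda\,\mathbb E\min\big(\|v_\theta\|_\infty,\|v_\theta\|_\infty^2\big)+\mathbb E\big\|v_\theta-\Gamma_{\theta_0}(Z,\cdot)\cdot(\theta-\theta_0)\big\|_\infty,$$

where $C_\lambda$ comes from the proof of Lemma 1. This bound is independent of $\sigma$, and is $o(\|\theta-\theta_0\|)$ by dominated convergence. Thus $\nabla_1w(\theta_0,\cdot)$ is continuous, its components being uniform limits of continuous difference quotients. Adding (14) for $\sigma=\theta$ and for $\sigma=\theta_0$, and using symmetry, gives

$$w(\theta,\theta)-w(\theta_0,\theta_0)=2\nabla_1w(\theta_0,\theta_0)\cdot(\theta-\theta_0)+o(\|\theta-\theta_0\|).$$

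The formula now follows from Theorem 2.

Under $(G^+)$, we have $\mathbb E\sup_y\|\Gamma_\theta(Z,y)-\Gamma_{\theta_0}(Z,y)\|\to0$ as $\theta\to\theta_0$. Hence (13) holds for $w(\cdot,\sigma)$ on a ball independent of $\sigma$. Letting $(\tau,\sigma)\to(\theta_0,\theta_0)$ there shows, as before, that $\nabla_1w$ is continuous at $(\theta_0,\theta_0)$. Together with Theorem 3, this proves that $\nabla s_\lambda$ is continuous. □

## 5 Conclusion

The gradient formula rests on two properties of the soft minimum: it lies below its tangent, and it agrees with that tangent to first order. Optimality of the potential cancels the linear term in the dual variable, so re-optimizing that variable changes the loss only by $o(\|\theta-\theta_0\|)$. Entropic regularization and the absence of mass on the Laguerre interface play the same role in the proof, since each guarantees that the tangent exists almost surely.
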